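\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tF}{\widetilde F}

\title{Federated Learning without Common Randomness: A Square-Root Law via Sparse Zero-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zero-order (ZO) federated learning (FL) replaces gradient vectors by scalars. The parties must then agree on random perturbations. Analyses treat these as free and independent, whereas implementations read them from a stored table or expand them from a short seed. We determine, up to logarithmic factors, the communication that is needed once this resource is counted. Let a nonconvex loss on $\R^d$ have initial gap at most $\Delta$ and Hessian nuclear norm at most $\tau$. Let $\varepsilon$ be the target gradient norm, and let $D=\tau\Delta/\varepsilon^2$ lie between a constant and $d$. Without common randomness, $\widetilde\Theta(\sqrt{dD})$ bits per device are necessary and sufficient, while deterministic protocols need $\Omega(d)$. With a common seed of $s$ bits, the answer is $\widetilde\Theta\big(D+dD/(s+\sqrt{dD})\big)$. The lower bound holds for all interactive protocols with unlimited computation and private randomness. The upper bound is attained by a new ZO method that uploads one quantized scalar per round and keeps the model sparse in a universal table of $2d$ vectors. In particular, every such loss has an $\varepsilon$-stationary point made of $O(\sqrt{dD})$ table entries. These results follow from one formula, valid for arbitrary bounds on the partial sums of the Hessian's singular values.
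\end{abstract}

\section{Introduction}

Learning models are increasingly trained on data that stays on wireless devices. In federated learning (FL) \cite{fedavg}, the devices repeatedly send a server their gradients or model updates. For a model with $d$ parameters each message has $d$ entries, which is costly in both bandwidth and battery energy. Quantization and sparsification shorten the messages \cite{konecny,qsgd}. However, for general smooth losses, a total of order $d$ bits cannot be avoided \cite{tl,ka}.

Zero-order (ZO) optimization suggests a way around this cost. If all parties know the same random perturbation, a device only has to report how its loss changes along it. The DZOFL method of Mhanna and Assaad \cite{ma} thus exchanges one quantized scalar per round in each direction, and related seed-and-scalar methods are used to fine-tune language models \cite{mezo,fedkseed,decomfl}. The number of rounds of such methods generally grows with $d$, so a saving in total communication requires some structure. The usual one is a Hessian with few large eigenvalues. Dimension-free rates are proved in \cite{mezo,decomfl} when one matrix of small trace dominates the Hessian throughout a neighborhood of each iterate. A pointwise bound on the nuclear norm, which lets the eigenvectors move freely, is used in \cite{yue,core}. With this bound, a Lipschitz Hessian and unlimited common randomness, \cite{core} reaches a fixed accuracy in nonconvex problems with $O(d^{3/4})$ communicated numbers. More recently, \cite{peng} separated deterministic from randomized query complexity under a pointwise trace condition, with a randomized upper bound that covers the nuclear norm class.

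These upper bounds assume a fresh $d$-dimensional random vector in every round. In \cite{ma} it is proposed to avoid sending these vectors in one of two ways: by storing a universal sequence in the devices, or by running shift registers from a short initial state. This raises the question that we study. \emph{How much communication can be saved when the parties share only a stored table and a seed of limited length?} In classical communication complexity such a question is settled by Newman's theorem \cite{newman}, which removes common randomness at a cost logarithmic in the input length. Here the inputs are functions, and that cost can be as large as $d$.

In this paper, we answer the question up to logarithmic factors, in the whole regime where fewer than $d$ bits can suffice. Let $L_n$ bound the average of the $n$ largest singular values of the Hessian, let $\Delta$ bound the initial gap, and let $\varepsilon$ be the target gradient norm. With a seed of $s$ bits, the optimal number $n$ of bits per device is given by
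\begin{equation}\label{eq:law}
n\ \approx\ d\,L_{n+s}\,\Delta/\varepsilon^2 .
\end{equation}
For comparison, gradient descent sends $O(dL_1\Delta/\varepsilon^2)$ numbers. Under a nuclear norm bound and with $s=0$, the solution of (\ref{eq:law}) grows like $\sqrt d$. To our knowledge, neither this upper bound nor this lower bound was known.

The main difficulty lies in the upper bound. Our method keeps the model sparse, so that it sees the gradient along few directions at any time. A nonconvex loss can detect, from the model itself, which directions are in use, and can try to turn its gradient away from them. We let each direction be replaced whenever its coefficient returns to zero. We then prove, by comparing the trajectory with its time reversal, that the directions in use remain a fair sample of all directions. The lower bound has a different obstacle. Oracle arguments do not apply, because a device knows its entire loss and the server can add arbitrary private noise to its output. We construct a convex loss from the output distributions of the protocol.

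Several tools are borrowed. The table is a Kashin frame \cite{kashin}. Each coefficient performs a discrete version of Walsh's walk on a star \cite{walsh}. The time reversal argument is modeled on the forward--backward martingale decomposition of Lyons and Zheng \cite{lz}. We shorten the seed with the generator of Nisan and Zuckerman \cite{nz}, much as Indyk \cite{indyk} used generators for bounded space in sketching. The hard loss uses standard convex smoothing \cite{nesterov}.

Our contribution has three parts. First, we give a ZO method whose model can be described by far fewer than $d$ bits and which still converges on nonconvex losses. Second, we prove a lower bound for all protocols that matches it in the dimension, the accuracy, the spectrum and the seed length. Third, we determine how many bits are needed to describe a stationary point at all. We do not claim as new the dimension-free rate with unlimited common randomness, which is one endpoint of (\ref{eq:law}).

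\section{System Model and Proposed Algorithm}

\subsection{System Model}

A server is connected to $N$ devices. Device $i$ holds a loss $F_i:\R^d\to\R$, and the global loss is $F=\sum_{i=1}^N F_i$. The initial model is $\theta_0=0$. The server must output a model $\hat\theta$ that is \emph{$\varepsilon$-stationary}, meaning $\|\nabla F(\hat\theta)\|\le\varepsilon$. A protocol \emph{succeeds} on an instance if this happens with probability at least $2/3$.

A protocol is fixed before the losses are chosen, and it may contain stored tables of any size. All parties see a uniform \emph{seed} of $s\ge0$ bits free of charge. They also have unlimited private randomness and computation, and device $i$ knows $F_i$ completely. Bits are exchanged interactively over the links between the server and the devices. As usual \cite{kn}, the direction of the next bit on a link, and whether there is one, is determined by the seed and the earlier bits on that link. If each device sends at most $U\ge1$ bits and receives at most $V$ bits, the \emph{traffic} of the protocol is $U+V$. Seeds that are transmitted count as traffic.

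\subsection{Algorithm}

We now describe the sparse zero-order federated learning (SZOFL) method. It needs only loss values.

Kashin's theorem \cite{kashin}, \cite[Lecture 4]{ball} gives an absolute constant $c_0\in(0,1]$ with the following property. For every $d$, there are two orthonormal bases of $\R^d$ whose union $\Phi_1,\dots,\Phi_{2d}$ satisfies
\begin{equation}\label{eq:kashin}
\sum_j|\langle\Phi_j,g\rangle|\ge c_0\sqrt d\,\|g\|\qquad\forall g\in\R^d .
\end{equation}
Clearly $\sum_j\Phi_j\Phi_j^T=2I$. These vectors are our stored table, and they do not depend on the task.

Fix an integer $n\le2d$ and let $m=\lceil2d/n\rceil$. Append zero vectors until the table has $nm\le4d$ entries. Split the indices into groups $\mathcal G_1,\dots,\mathcal G_n$ of size $m$.

Every party keeps the same $n$ \emph{registers}. Register $\ell$ holds an integer count $a_\ell$ and, if $a_\ell\ne0$, a label $j_\ell\in\mathcal G_\ell$. For a step size $\gamma$, a state $Z$ of the registers represents the model
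\begin{equation}
x(Z)=\gamma\sum_{\ell:\,a_\ell\ne0}a_\ell\,\Phi_{j_\ell}.
\end{equation}
An \emph{elementary step} picks a register uniformly at random. If its count is zero, the register receives a uniform label from its group. A uniform sign $\pm1$ is then added to the count. If the count becomes zero, the label is erased.

In each round the parties generate two walks of $M=nd$ elementary steps and keep the better one. Algorithm~\ref{alg} gives the details. Its parameters are specified in Section~\ref{sec:conv}.

\begin{algorithm}[h]
\caption{The SZOFL Algorithm}\label{alg}
{\bfseries Input:} number of registers $n$, step size $\gamma$, resolution $h$, number of rounds $K$
\begin{algorithmic}[1]
\STATE Set all counts to zero. Let $M=nd$ and $T=KM$. Draw $t^*$ uniformly from $\{0,\dots,T-1\}$.
\FOR{$k=0,\dots,K-1$}
\STATE From the current state, all parties generate the same two independent walks of $M$ elementary steps. Let $\theta',\theta''$ be the models at their ends.
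\STATE Device $i$ rounds $F_i(\theta')-F_i(\theta'')$ to the nearest multiple of $2h/N$ and uploads it.
\STATE The server broadcasts one bit, which says whether the sum of the received values is negative.
\STATE The first walk is selected if it is, and the second otherwise. Its end becomes the current state.
\ENDFOR
\STATE Output the model reached after $t^*$ steps of the concatenated selected walks.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The algorithm reads many random bits, but it remembers only a few copies of the registers. For this reason, all its draws can be produced from a seed whose length is comparable to the size of the registers. If no common seed is available, the server draws one and broadcasts it.
\end{remark}

\section{Communication Overhead and Energy}

This section explains the results of Section~\ref{sec:conv} in their main special case. Suppose that the nuclear norm of $\nabla^2F$ is at most $\tau$ everywhere, and let $D=\tau\Delta/\varepsilon^2\le d$. The notation $\widetilde\Theta$ hides logarithmic factors.

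\subsection{Communication Overhead}

Table~\ref{tab} lists the optimal traffic. At fixed $D$, private randomness reduces it from order $d$ to order $\sqrt d$. A common seed shorter than $\sqrt d$ brings no further gain, however large the stored tables are.

\begin{table}[h]
\caption{Optimal traffic per device under a nuclear norm bound}\label{tab}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l}
\hline
Available randomness & Bits\\
\hline
None ($N\ge2$) & $\Omega(d)$\\
Private only, or a seed with $s\le\sqrt{dD}$ & $\widetilde\Theta(\sqrt{dD})$\\
A seed with $\sqrt{dD}\le s\le d$ & $\widetilde\Theta(dD/s)$\\
A seed with $s\ge d$ & $\widetilde\Theta(D)$\\
\hline
\end{tabular}
\end{table}

\subsection{Convergence Time}

With $n$ registers, where $n$ is at least a constant times $\sqrt{dD}$, SZOFL needs $O(dD/n)$ rounds. Its model is described by $O(n\log d)$ bits. Conversely, a method whose final model is described by $S\ge\sqrt{dD}$ bits must upload $\Omega(dD/S)$ bits, even with unlimited common randomness. Thus, in this range and for scalar messages, the optimal product of the number of rounds and the description length is $\widetilde\Theta(dD)$.

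The model produced by DZOFL in $K$ rounds lies in the span of its $K$ perturbations. If these come from an $s$-bit seed, through shift registers or any other generator, success on all losses of the class requires $K(K+s)=\Omega(dD)$. This holds even if the scalars are not quantized. It does not contradict the analysis in \cite{ma}, which assumes independent perturbations.

\subsection{Energy Consumption}

At a fixed energy per transmitted or received bit, Table~\ref{tab} also gives the optimal radio energy per device. Suppose that an uplink packet is decoded only with probability $p$, as in \cite{ma}. Retransmitting it until it is acknowledged multiplies the expected number of uplink packets by $1/p$ and leaves the trajectory of SZOFL unchanged.

A device evaluates its loss twice per round and never uses backpropagation. It also spends $O(nd)$ operations per round on the walks and on forming the two models, and the table has $O(d^2)$ entries. We make no claim of optimality for these local costs.

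\section{Convergence Analysis}\label{sec:conv}

We begin with the assumptions. An instance that satisfies the first two is called \emph{admissible}.

\begin{assumption}\label{as:curv}
$F$ is twice continuously differentiable. For all $\theta$ and $1\le n\le d$, the average of the $n$ largest singular values of $\nabla^2F(\theta)$ is at most $L_n$. Here $L_n>0$ is nonincreasing in $n$, and $nL_n$ is nondecreasing. We set $L_n=L_d$ for $n>d$.
\end{assumption}

The smallest valid constants always have these monotonicity properties, and $L_1$ is the usual smoothness constant.

\begin{assumption}\label{as:lip}
$F(0)-\inf F\le\Delta$, and every $F_i$ is $G$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:par}
$G\ge8\varepsilon$, $L_1\Delta/\varepsilon^2\ge5000$, and $d$ exceeds an absolute constant $d_0$.
\end{assumption}

Assumption~\ref{as:par} is in force throughout. Let $B=\log(NdG/\varepsilon)$ and define
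\begin{align}
\Lambda(n)&=dL_n\Delta/\varepsilon^2,\\
n^*(s)&=\min\{n\ge1:\ n\ge\Lambda(n+s)\}.
\end{align}
Note that $n^*(s)\le d$ if and only if $\Lambda(d)\le d$.

\begin{example}
Let $L_n=\min\{L,\tau/n\}$ for $n\le d$, with $L\le\tau$. This describes the $L$-smooth losses with Hessian nuclear norm at most $\tau$. If $D=\tau\Delta/\varepsilon^2\le d$, then $n^*(s)$ is the least $n$ with $n\ge D$ and $n(n+s)\ge dD$. Hence
\[
n^*(s)=\Theta\Big(D+\frac{dD}{s+\sqrt{dD}}\Big).
\]
\end{example}

\begin{example}
Let $L_n=Ln^{-a}$ for $n\le d$, with $0<a\le1$ and $L\Delta/\varepsilon^2\le d^a$. Then $n^*(0)=\lceil(dL\Delta/\varepsilon^2)^{1/(1+a)}\rceil$, whereas $n^*(d)=\lceil d^{1-a}L\Delta/\varepsilon^2\rceil$.
\end{example}

Let $\alpha$ be a sufficiently small absolute constant with $1/\alpha$ an integer. We run Algorithm~\ref{alg} with
\begin{equation}\label{eq:par}
\gamma=\frac{\alpha\varepsilon}{L_nd\sqrt n},\qquad
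h=\frac{\alpha^2\varepsilon^2}{dL_n},\qquad
K=\Big\lceil\frac{\Lambda(n)}{\alpha^2}\Big\rceil .
\end{equation}

\begin{theorem}\label{th:up}
Let $\Lambda(d)\le d$, and suppose that $\alpha^{-4}\Lambda(n)\le n\le2d$ or that $n=2d$. On every admissible instance, the output of SZOFL is $\varepsilon$-stationary with probability at least $9/10$. Each device sends $K$ scalars of $O(B)$ bits and receives $K$ bits. The draws can be generated from a seed of $O(n\log d)$ bits, and the probability is then at least $2/3$.

Proof: See Appendices~\ref{app:path} and~\ref{app:up}.
\end{theorem}

Proof sketch: The unselected walk is a martingale, so it raises the expected loss only through curvature. Selecting the better of two walks lowers the loss in proportion to the slopes along the directions in use. Since the total decrease is at most $\Delta$, these slopes are small on average. Selection multiplies the probability of a path by at most $2^K$. When $K\ll n$, this is too little to make the directions in use unrepresentative of their groups. Hence most slopes in the whole table are small, and (\ref{eq:kashin}) shows that the gradient is small.

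We next show that no protocol does substantially better.

\begin{theorem}\label{th:low}
There is an absolute constant $c>0$ with the following property. Suppose that a protocol succeeds on every admissible instance in which $F_1$ is convex and all other losses are zero. Then:
\begin{enumerate}
\item $U\ge c\min\{d,\Lambda(s+U+V)\}$.
\item If the output lies in a fixed set of at most $2^S$ models, then $U\ge c\min\{d,\Lambda(S+U)\}$, even with unlimited seed and downlink.
\item If the output lies in a subspace of dimension at most $K\ge1$ determined by the seed, then $K\ge c\min\{d,\Lambda(s+K)\}$, even with unlimited traffic.
\end{enumerate}

Proof: See Appendix~\ref{app:low}.
\end{theorem}

Proof sketch: The loss decreases along a random direction $u$. A model specified by $U$ uploaded bits typically has correlation $O(\sqrt{U/d})$ with $u$. We cancel this progress by a convex penalty of the same small slope. The penalty has to act only on the possible outputs of the protocol, and the number of curved directions that it needs is the logarithm of their number.

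If $\Lambda(d)>d$, Theorem~\ref{th:low} gives $U=\Omega(d)$ for every seed length. In the remaining regime the two theorems combine into our main result.

\begin{theorem}\label{th:main}
Let $\Lambda(d)\le d$ and $s\ge0$. Let $\mathcal C(s)$ be the least traffic of a protocol with an $s$-bit seed that succeeds on all admissible instances. There are absolute constants $c,C>0$ such that
\[
c\,n^*(s)\ \le\ \mathcal C(s)\ \le\ C\,n^*(s)\,B\log d .
\]

Proof: See Appendix~\ref{app:main}.
\end{theorem}

The case $s=0$ has a consequence that does not mention communication.

\begin{corollary}\label{cor}
Let $\Lambda(d)\le d$. Every admissible $F$ has an $\varepsilon$-stationary point that is a linear combination of $O(n^*(0))$ of the vectors $\Phi_j$. If $X\subset\R^d$ is a smallest set that contains an $\varepsilon$-stationary point of every admissible $F$, then
\[
c\,n^*(0)\le\lceil\log_2(|X|+1)\rceil\le C\,n^*(0)\log d .
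\]

Proof: See Appendix~\ref{app:main}.
\end{corollary}

Finally, a stored table with no randomness at all cannot give sublinear traffic.

\begin{proposition}\label{pr:det}
If $N\ge2$, every deterministic protocol that succeeds on all admissible instances has $U=\Omega(d)$.

Proof: See Appendix~\ref{app:det}.
\end{proposition}

\begin{remark}
The lower bounds are worst-case statements about the class defined above. The hard loss of Theorem~\ref{th:low} may have exponentially many terms. The theorem therefore does not exclude a cryptographic generator that works for all efficiently computable losses. Nor does it apply under the stronger assumption that one matrix of small trace dominates the Hessian on large regions, as in \cite{mezo,decomfl}. Our constants are large and have not been optimized, and we report no experiments.
\end{remark}

\section{Conclusion}

We determined the traffic per device of nonconvex FL, up to logarithmic factors, as a function of the Hessian spectrum and of the common randomness, whenever this traffic can be sublinear in the dimension. Under a nuclear norm bound, a stored table and a short seed allow a saving of order $\sqrt d$ at fixed accuracy, and no more. A method that exchanges only scalars attains this limit, so access to gradients does not improve it. It remains open to remove the logarithmic factors, to replace the Kashin frame by a table with a fast transform, and to find how the traffic summed over all devices depends on $N$.

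\appendices

\section{Analysis of the Selected Path}\label{app:path}

In this appendix the draws are independent and the hypotheses of Theorem~\ref{th:up} hold. Let $\tau=nL_n$ and replace $F(x)$ by $(\tau/\varepsilon^2)F(\varepsilon x/\tau)$. We still write $\Delta$ for the rescaled gap. Now $\varepsilon=1$, and the $\min\{n,d\}$ largest singular values of the Hessian sum to at most $1$. The parameters become
\begin{equation}\label{eq:norm}
\gamma=\frac{\alpha\sqrt n}{d},\qquad h=\frac{\alpha^2n}{d}=\gamma^2d,\qquad K\ge\frac\Delta h .
\end{equation}

For the analysis only, we smooth $F$ slightly. Let $W=\sum_jv_j\Phi_j$, where the $v_j$ are independent with density $e^{-|v|}/2$. Put $\tF(x)=\E F(x+\gamma W)$. Since $\E W=0$, $\E\|W\|^2=4d$ and $F$ is $1$-smooth,
\begin{equation}\label{eq:smooth}
|\tF-F|\le2h,\qquad\|\nabla\tF-\nabla F\|\le2\gamma\sqrt d\le\tfrac12 .
\end{equation}
Define the curvature of group $\ell$ by
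\[
\kappa_\ell(x)=\E\max_{j,j'\in\mathcal G_\ell}\big|\Phi_j^T\nabla^2F(x+\gamma W)\Phi_{j'}\big| .
\]
With $\lambda=c_0/(8\sqrt d)$, define the clipped slopes and their group averages by
\begin{align*}
w_j(x)&=\min\big\{1,\ |\langle\Phi_j,\nabla\tF(x)\rangle|/\lambda\big\},\\
\bar w_\ell(x)&=\frac1m\sum_{j\in\mathcal G_\ell}w_j(x).
\end{align*}

A \emph{path} is a sequence of states $Z_0,\dots,Z_T$ joined by elementary steps, starting from zero counts. Write $x_t=x(Z_t)$. Let $I_t$ be the register moved in step $t$ and $J_t$ the label used, so that $x_t-x_{t-1}=\pm\gamma\Phi_{J_t}$. Let $P$ be the law of $T$ elementary steps without selection, and let $Q$ be the law of the concatenated selected walks. Set
\begin{align*}
A&=\frac1T\sum_{t=1}^T\E_Q\,w_{J_t}(x_{t-1}),\\
\bar A&=\frac1T\sum_{t=1}^T\E_Q\,\bar w_{I_t}(x_{t-1}).
\end{align*}

\begin{lemma}\label{le:curv}
For every $x$, $\sum_\ell\kappa_\ell(x)\le2$. Moreover, if $j,j'\in\mathcal G_\ell$ and $x'=x\pm\gamma\Phi_{j'}$, then
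\begin{align}
|w_j(x')-w_j(x)|&\le2\gamma\kappa_\ell(x)/\lambda,\label{eq:wlip}\\
|\tF(x')-\tF(x)-\langle\nabla\tF(x),x'-x\rangle|&\le\gamma^2\kappa_\ell(x).\label{eq:taylor}
\end{align}
\end{lemma}

\begin{lemma}\label{le:change}
Given the earlier rounds, the law of the selected walk is at most twice the law of an unselected walk from the same state. Furthermore, let $\xi_1,\dots,\xi_T$ be functions of the path with $|\xi_t|\le b$. If under $P$ they are martingale differences, in either increasing or decreasing order of $t$, then
\begin{equation}\label{eq:azuma}
\Big|\E_Q\sum_t\xi_t\Big|\le1.2\,b\sqrt{KT}.
\end{equation}
\end{lemma}

\begin{lemma}\label{le:descent}
$A\le1345\sqrt\alpha/c_0$.
\end{lemma}

\begin{lemma}\label{le:fair}
If $\alpha\le c_0/400$, then $\bar A\le8A+46\alpha+1/d$.
\end{lemma}

\subsection{Proof of Lemma~\ref{le:curv}: Curvature along the Table}

Choose indices $j_\ell,j'_\ell\in\mathcal G_\ell$ and a sign for each $\ell$. The groups are disjoint and $\sum_j\Phi_j\Phi_j^T=2I$. Hence the matrices with columns $(\Phi_{j_\ell})_\ell$ and $(\Phi_{j'_\ell})_\ell$ have norm at most $\sqrt2$. It follows that $Y=\sum_\ell\pm\Phi_{j'_\ell}\Phi_{j_\ell}^T$ has rank at most $n$ and norm at most $2$. By von Neumann's trace inequality, $\tr(\nabla^2F(y)Y)\le2$ for all $y$. Maximizing over the indices and signs at $y=x+\gamma W$ and taking the expectation gives the first claim.

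Shifting $v_{j'}$ by $r$ multiplies its density by at most $e^{|r|}$. Therefore
\[
\big|\Phi_j^T\nabla^2\tF(x+r\gamma\Phi_{j'})\Phi_{j'}\big|\le e^{|r|}\kappa_\ell(x).
\]
Integrate along the segment from $x$ to $x'$. Then (\ref{eq:wlip}) follows from $\int_0^1e^r\,dr\le2$, and (\ref{eq:taylor}) from $\int_0^1(1-r)e^r\,dr\le1$.

\subsection{Proof of Lemma~\ref{le:change}: Effect of the Selection}

A walk can be selected only if it is one of the two candidates. This gives the first claim, and multiplying over the rounds gives $Q\le2^KP$. By Jensen's inequality and the Azuma--Hoeffding bound on the moment generating function, for every real $r$,
\[
e^{r\E_Q\sum_t\xi_t}\le2^K\E_Pe^{r\sum_t\xi_t}\le2^Ke^{r^2b^2T/2}.
\]
Optimizing over $r$ gives the bound $b\sqrt{2KT\ln2}$, which implies (\ref{eq:azuma}).

\subsection{Proof of Lemma~\ref{le:descent}: Slopes of the Directions in Use}

Let $\theta_k$ be the model at the start of round $k$, and condition on the earlier rounds. For one candidate walk $y_0=\theta_k,y_1,\dots,y_M$, write
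\[
\tF(y_M)-\tF(y_0)=S+R,\qquad S=\sum_{t=1}^M\delta_t,
\]
where $\delta_t=\langle\nabla\tF(y_{t-1}),y_t-y_{t-1}\rangle$. Each step has a fresh sign, so the $\delta_t$ are martingale differences. Each step has a uniform register, so Lemma~\ref{le:curv} gives $\E|R|\le2M\gamma^2/n=2h$.

Let $e_k=\E|S|$, which depends on the earlier rounds. For the two independent candidates, Jensen's inequality gives
\[
\E\min\{S',S''\}=-\tfrac12\E|S'-S''|\le-\tfrac12e_k .
\]
The sum received by the server is within $h$ of $F(\theta')-F(\theta'')$. By (\ref{eq:smooth}), it is within $5h$ of $\tF(\theta')-\tF(\theta'')$. The selected value of $\tF$ thus exceeds the smaller of the two by at most $5h$. Adding $\E|R'|+\E|R''|\le4h$, we obtain
\[
\E\tF(\theta_{k+1})\le\tF(\theta_k)-\tfrac12e_k+9h .
\]
Now remove the conditioning and sum over $k$. The total decrease of $\tF$ is at most $\Delta+4h$, so
\begin{equation}\label{eq:ek}
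\frac1K\sum_k\E e_k\le\frac{2(\Delta+4h)}K+18h\le28h .
\end{equation}

Condition again on the earlier rounds. Let $\omega\in[0,1]$ be the average, over the steps of a candidate walk, of the clipped slope along the label used. By the Cauchy--Schwarz inequality and (\ref{eq:norm}),
\[
\Big(\sum_t\delta_t^2\Big)^{1/2}\ge\gamma\lambda\sqrt M\,\omega=\frac{c_0h}{8\alpha}\,\omega .
\]
Burkholder's weak-type inequality \cite{burk} states that, for martingale differences $\delta_1,\dots,\delta_M$ and $y>0$,
\[
y\Pr\Big[\Big(\sum_t\delta_t^2\Big)^{1/2}>y\Big]\le3\,\E\Big|\sum_t\delta_t\Big| .
\]
Hence $\Pr[\omega>\sqrt\alpha]\le24\sqrt\alpha\,e_k/(c_0h)$. By Lemma~\ref{le:change}, the conditional mean of $\omega$ for the selected walk is at most $\sqrt\alpha+48\sqrt\alpha\,e_k/(c_0h)$. Averaging over $k$ and using (\ref{eq:ek}) proves the lemma.

\subsection{Proof of Lemma~\ref{le:fair}: The Directions in Use Are a Fair Sample}

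If $n=2d$, then $m=1$ and $\bar A=A$. Otherwise $n\ge\alpha^{-4}\Lambda(n)$, and (\ref{eq:par}) gives $K/n\le2\alpha^2$.

For $j\in\mathcal G_\ell$, put $\phi_j=\bar w_\ell-w_j$. Then $|\phi_j|\le1$, and
\begin{equation}\label{eq:center}
\sum_{j\in\mathcal G_\ell}\phi_j(x)=0\qquad\text{for every }x .
\end{equation}
Write $\phi_t^-=\phi_{J_t}(x_{t-1})$ and $\phi_t^+=\phi_{J_t}(x_t)$. By (\ref{eq:wlip}),
\begin{equation}\label{eq:philip}
|\phi_t^+-\phi_t^-|\le4\gamma\,\kappa_{I_t}(x_{t-1})/\lambda .
\end{equation}
We will write a weighted sum of the $\phi_t^-$ as a forward martingale, minus a backward martingale, plus a small error.

\emph{Weights.} Suppose that step $t$ is the $u$-th step of register $I_t$. The number $u=u_t$ depends only on the schedule $\mathcal I=(I_1,\dots,I_T)$. Let $a$ and $a'$ be the absolute values of the count of this register before and after the step, so that $a'=a\pm1$. Define
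\[
\beta(b)=\frac{u}{\sqrt u+b},\qquad\sigma_t=(a'-a)\,\beta(\min\{a,a'\}).
\]
Thus $|\sigma_t|\le\sqrt u$. Put $f(0)=g(0)=0$, and for $b\ge1$ put
\begin{align*}
f(b)&=\frac{\beta(b-1)-\beta(b)}2=\frac{u}{2(\sqrt u+b-1)(\sqrt u+b)},\\
g(b)&=\frac{u+b}{2u}\,\beta(b-1)-\frac{u-b}{2u}\,\beta(b)\\
&=f(b)+\frac b2\Big(\frac1{\sqrt u+b-1}+\frac1{\sqrt u+b}\Big).
\end{align*}
We have $0\le f\le1/2$, $0\le g\le3/2$ and $f(1)\ge1/4$. For $b\ge1$ and $y=\sqrt u/(\sqrt u+b)$, we also have $g(b)\ge y^2/2+1-y\ge1/2$. Let $f_t=f(a)$ and $g_t=g(a')$. Either $a'\ge1$ or $a=1$, and so
\begin{equation}\label{eq:weights}
\tfrac14\le f_t+g_t\le2 .
\end{equation}

\emph{The walk given the schedule.} Under $P$ and given $\mathcal I$, the registers are independent Markov chains. The count of each is a simple random walk. At any time when the count is nonzero, the label is uniform given the whole trajectory of the count.

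\emph{Forward differences.} Condition on $\mathcal I$ and $Z_0,\dots,Z_{t-1}$. If $a\ge1$, then $J_t$ and $\phi_t^-$ are known, and $a'=a\pm1$ with equal probabilities. The conditional mean of $\sigma_t\phi_t^-$ is then $-f_t\phi_t^-$. If $a=0$, then $\sigma_t=\beta(0)$ and $J_t$ is uniform in its group, so this mean is zero by (\ref{eq:center}). In both cases
\[
\xi_t^{\to}=(\sigma_t+f_t)\phi_t^-
\]
has conditional mean zero.

\emph{Backward differences.} Condition on $\mathcal I$ and $Z_t,\dots,Z_T$. By independence and the Markov property, the previous state of register $I_t$ depends only on its present state and on $u$. If $a'\ge1$, then $J_t$ and $\phi_t^+$ are known. Exactly $(u+a')/2$ of the $u$ signs added so far agree with the sign of the count, and their order is uniform. Hence $a=a'-1$ with probability $(u+a')/(2u)$, and the conditional mean of $\sigma_t\phi_t^+$ is $g_t\phi_t^+$. If $a'=0$, then $\sigma_t=-\beta(0)$ and the erased label $J_t$ is uniform, so this mean is zero by (\ref{eq:center}). In both cases
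\[
\xi_t^{\gets}=(\sigma_t-g_t)\phi_t^+
\]
has conditional mean zero.

Both $\xi_t^{\to}$ and $\xi_t^{\gets}$ are functions of $\mathcal I$, $Z_{t-1}$ and $Z_t$. Under $P$ they are therefore martingale differences, in increasing and decreasing order of $t$ respectively. Expanding the definitions gives the identity
\begin{equation}\label{eq:fb}
(f_t+g_t)\phi_t^-=\xi_t^{\to}-\xi_t^{\gets}+(\sigma_t-g_t)(\phi_t^+-\phi_t^-).
\end{equation}

\emph{Summation.} Let $H=2T/n=2Kd$ and $\chi_t=\mathbf 1\{u_t\le H\}$. Multiplying by $\chi_t$ preserves both martingale properties, since $\chi_t$ depends only on $\mathcal I$. When $\chi_t=1$, the numbers $|\sigma_t+f_t|$ and $|\sigma_t-g_t|$ are at most $2\sqrt H$. By (\ref{eq:azuma}), each of the two martingale sums has $Q$-expectation at most
\[
2.4\sqrt{HKT}\le3.4\,T\sqrt{K/n}
\]
in absolute value. Lemma~\ref{le:curv} and the first part of Lemma~\ref{le:change} give $\E_Q\kappa_{I_t}(x_{t-1})\le4/n$. By (\ref{eq:philip}), the last term of (\ref{eq:fb}) therefore contributes at most
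\[
2\sqrt H\cdot\frac{4\gamma}\lambda\cdot\frac{4T}n
=\frac{256\sqrt2\,\alpha}{c_0}\,T\sqrt{\frac Kn}\le T\sqrt{\frac Kn}.
\]
By (\ref{eq:weights}), the left side of (\ref{eq:fb}) is at least $\frac14\bar w_{I_t}(x_{t-1})-2w_{J_t}(x_{t-1})$. Consequently,
\[
\frac1T\sum_t\E_Q\,\chi_t\bar w_{I_t}(x_{t-1})\le8A+32\sqrt{\frac Kn}\le8A+46\alpha .
\]
Under $P$, the number of steps of a register is binomial with mean $Kd$. By the Chernoff bound, the $Q$-probability that some $\chi_t$ vanishes is at most $2^Kne^{-Kd/3}$. This is at most $1/d$ for $d\ge d_0$, which completes the proof.

\section{SZOFL Algorithm Convergence and Optimality}

\subsection{Proof of Theorem~\ref{th:up}: Convergence}\label{app:up}

We use the normalization and notation of Appendix~\ref{app:path}.

\emph{A large gradient has many large slopes.} Let $g\ne0$. The nonzero table entries with $|\langle\Phi_j,g\rangle|<c_0\|g\|/(4\sqrt d)$ contribute at most $c_0\sqrt d\|g\|/2$ to (\ref{eq:kashin}). If there are $\nu$ other nonzero entries, they contribute at most $\sqrt{2\nu}\|g\|$. Hence $\nu\ge c_0^2d/8$. When $\|\nabla F(x)\|>1$, we have $\|\nabla\tF(x)\|\ge1/2$ by (\ref{eq:smooth}). Since $nm\le4d$, it follows that
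\[
\frac1n\sum_\ell\bar w_\ell(x)\ge\frac{c_0^2}{32}\,\mathbf 1\{\|\nabla F(x)\|>1\}.
\]

\emph{Failure probability.} Under $P$, the left side at $x=x_{t-1}$ is the mean of $\bar w_{I_t}(x_{t-1})$ given $Z_0,\dots,Z_{t-1}$. Let $p_{\rm f}$ be the probability that the output is not $\varepsilon$-stationary. Apply (\ref{eq:azuma}) with $b=1$, and then Lemmas~\ref{le:fair} and~\ref{le:descent}:
\begin{align*}
\frac{c_0^2}{32}\,p_{\rm f}&\le\bar A+\frac{1.2}{\sqrt M}\\
&\le\frac{10760\sqrt\alpha}{c_0}+46\alpha+\frac1d+\frac{1.2}{\sqrt d}.
\end{align*}
For $\alpha$ small and $d_0$ large, this gives $p_{\rm f}\le1/10$.

\emph{Message length.} In the original units, an uploaded difference is at most $2G\gamma M$ in absolute value. By (\ref{eq:par}), $G\gamma M/h=Gd\sqrt n/(\alpha\varepsilon)$. Rounding to multiples of $2h/N$ therefore needs $O(B)$ bits.

\emph{Seed length.} The hypotheses imply $\Lambda(n)\le d$, so $T=O(d^3)$. Each uniform draw can be approximated using $O(\log d)$ fair bits, with total variation error at most $1/100$ over the whole run. Also $n\Lambda(n)\ge dL_1\Delta/\varepsilon^2\ge d$ and $n\ge\Lambda(n)$, so $n\ge\sqrt d$. The number of fair bits is thus polynomial in $n$.

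Fix the losses. Whether the output is $\varepsilon$-stationary is decided by a machine that reads these bits once, in order. It stores $t^*$, the draw being read, and a constant number of register states: the current state, the two candidates, and their copies at time $t^*$. This takes $O(n\log d)$ bits. The selection and the final test are fixed functions of what is stored. The machine is therefore a read-once branching program of width $2^{O(n\log d)}$.

The theorem of Nisan and Zuckerman \cite{nz} states the following. For every constant $b$ and all large $S$, there is a polynomial-time map from $O(S)$ bits to $S^b$ bits such that every read-once branching program of width $2^S$ accepts its output and a uniform string with probabilities that differ by at most $1/10$. This map does not depend on the losses. Using it leaves a success probability of at least $0.9-0.01-0.1>2/3$.

\subsection{Proof of Theorem~\ref{th:low}: Lower Bound}\label{app:low}

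We work in the original units, and we first construct the hard losses.

\begin{lemma}\label{le:hard}
Let $1\le k\le n$ be integers with $k\le\min\{d,\Lambda(n)\}/14400$. Let $(\Pi_a)$ be a nonempty family of at most $2^n$ orthogonal projectors of rank at most $k$, and put $M_a=\frac{30}d(I+k\Pi_a)$. For every $u$ with $3/4\le\|u\|\le5/4$, there is a convex $F_u$ such that the instance $(F_u,0,\dots,0)$ is admissible and
\[
\|\nabla F_u(\theta)\|>\varepsilon
\]
whenever $\langle u,\theta\rangle^2\le\theta^TM_a\theta$ for some $a$.
\end{lemma}

\begin{IEEEproof}
Let $\rho=\Delta/(16\varepsilon)$ and $\zeta=\sqrt{60k/d}\le1/4$, so that $\|M_a\|\le\zeta^2$. Define
\begin{align*}
r_a(\theta)&=\sqrt{\rho^2+\theta^TM_a\theta},\\
R_0(\theta)&=\frac\rho n\ln\sum_a\exp\big(n\,r_a(\theta)/\rho\big).
\end{align*}
Each $r_a$ is convex and $\zeta$-Lipschitz, with $\nabla^2r_a\preceq M_a/\rho$. Hence $R_0$ is convex and $\zeta$-Lipschitz. It satisfies $R_0\ge r_a$ for all $a$, and $R_0(0)\le2\rho$. Its Hessian is a weighted average of the $\nabla^2r_a$, plus $n/\rho$ times the covariance of the $\nabla r_a$ under the same weights. Therefore
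\[
\tr\nabla^2R_0\le\frac{30+30k^2/d+n\zeta^2}\rho\le\frac{30+90kn/d}\rho .
\]
Let $R$ be the Moreau envelope
\[
R(\theta)=\min_y\Big\{R_0(y)+\frac{\zeta^2}{2\rho}\|\theta-y\|^2\Big\}.
\]
It is convex and $\zeta$-Lipschitz, and $R_0-\rho/2\le R\le R_0$. By the implicit function theorem, $R$ is twice continuously differentiable, with $\nabla^2R=H(I+\rho H/\zeta^2)^{-1}$, where $H$ is the Hessian of $R_0$ at the minimizer. Thus $\nabla^2R$ obeys the same trace bound and has norm at most $\zeta^2/\rho$. Use the norm bound if $j\le n$ and the trace bound if $j>n$. In both cases, the $j$ largest eigenvalues of $\nabla^2R$ sum to at most $(30+90k\min\{j,n\}/d)/\rho$.

Let $\psi(z)=\ln(1+e^z)$ and
\[
F_u(\theta)=5\varepsilon\rho\,\psi\Big(1+\frac{\langle u,\theta\rangle+R(\theta)}\rho\Big).
\]
This function is convex and positive, and $F_u(0)\le5\varepsilon\rho\,\psi(3)\le\Delta$. Its gradient is $5\varepsilon\psi'\cdot(u+\nabla R)$, where $1/2\le\|u+\nabla R\|\le3/2$. In particular it is $8\varepsilon$-Lipschitz.

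Since $\psi'\le1$ and $\psi''\le1/4$, the $j$ largest eigenvalues of $\nabla^2F_u$ sum to at most
\begin{align*}
\frac{80\varepsilon^2}\Delta\Big(31+\frac{90k\min\{j,n\}}d\Big)
&\le\frac{L_1}2+\frac{L_n\min\{j,n\}}2\\
&\le jL_j .
\end{align*}
The first inequality uses Assumption~\ref{as:par} and the bound on $k$. The second uses the monotonicity of $L_j$ and $jL_j$. So the instance is admissible.

Finally, if $\langle u,\theta\rangle^2\le\theta^TM_a\theta$, then $\langle u,\theta\rangle+R(\theta)\ge-\rho/2$. Hence $\psi'\ge1/2$ and $\|\nabla F_u(\theta)\|\ge5\varepsilon/4$.
\end{IEEEproof}

We now prove parts 1 and 2. Let $n_0$ be the argument of $\Lambda$ in the statement, and set $k=U+4$ and $n=n_0+4$. Suppose that $U\le\min\{d,\Lambda(n_0)\}/360000$. Since $k\le5U$ and $\Lambda(n)\ge\Lambda(n_0)/5$, the numbers $k$ and $n$ satisfy the hypotheses of Lemma~\ref{le:hard}.

\emph{Structure of the output.} We claim that there are an index set of size at most $2^n$, weights $q(a)$ with $\sum_aq(a)\le2^U$, and distributions $\mu_a$, none of which depends on $F_1$, with the following property. For every $F_1$, the law of $\hat\theta$ is a mixture $\sum_a\pi(a)\mu_a$ with $\pi(a)\le q(a)$.

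Regard the server and devices $2,\dots,N$ as one randomized party without input. For part 1, let $a$ consist of the seed and the transcript on the link of device 1. There are at most $2^{s+U+V}$ such pairs. The probability of $a$ is a product of conditional probabilities of single bits. Let $q(a)$ be $2^{-s}$ times the factors contributed by the merged party. The remaining factors are at most $1$, so $\pi(a)\le q(a)$. Given $a$, the private randomness of the merged party has a law that does not depend on $F_1$, and hence so does $\hat\theta$. Call the latter law $\mu_a$. If device 1 sent fair coin flips, $a$ would have probability at least $2^{-U}q(a)$. Thus $\sum_aq(a)\le2^U$.

For part 2, let $a$ be the output itself and let $\mu_a$ be the point mass at $a$. Let $q(a)$ be $2^U$ times the probability of this output when device 1 sends fair coin flips. The same factorization gives $\pi(a)\le q(a)$. This proves the claim.

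\emph{The projectors.} Let $\Sigma_a=\E_{\mu_a}[\theta\theta^T/\|\theta\|^2]$, where the ratio is zero at $\theta=0$. Let $\Pi_a$ project onto the eigenvectors of $\Sigma_a$ with eigenvalue at least $1/k$. Its rank is at most $k$, because $\tr\Sigma_a\le1$. The matrix
\[
\Gamma_a=\Pi_a+k(I-\Pi_a)\Sigma_a(I-\Pi_a)
\]
has eigenvalues in $[0,1]$ and trace at most $k$.

Draw $u\sim\mathcal N(0,I/d)$, and call $a$ \emph{exceptional} if $u^T\Gamma_au>5k/d$. For $z\in[0,1]$ we have $(1-z/2)^{-1/2}\le2^{z/2}$. Hence $\E\exp(d\,u^T\Gamma_au/4)\le2^{k/2}$, and each $a$ is exceptional with probability at most $2^{k/2}e^{-5k/4}\le2^{-k}$. The total $q$-weight of the exceptional indices thus has mean at most $1/16$. The event $3/4\le\|u\|\le5/4$ has probability at least $1/2$. We can therefore fix $u$ in this event for which the exceptional weight is at most $1/8$.

\emph{Failure of the protocol.} Suppose that $a$ is not exceptional. Then $\|\Pi_au\|^2\le5k/d$ and
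\[
\E_{\mu_a}\frac{\langle u,(I-\Pi_a)\theta\rangle^2}{\|\theta\|^2}\le\frac5d .
\]
By Markov's inequality, with $\mu_a$-probability at least $4/5$,
\[
|\langle u,\theta\rangle|\le\sqrt{\frac{5k}d}\,\|\Pi_a\theta\|+\frac{5\|\theta\|}{\sqrt d}\le\sqrt{\theta^TM_a\theta},
\]
where the last step is the Cauchy--Schwarz inequality. By Lemma~\ref{le:hard}, such a $\theta$ is not $\varepsilon$-stationary for $F_u$. On the instance $(F_u,0,\dots,0)$, the output is therefore $\varepsilon$-stationary with probability at most $1/8+1/5<2/3$. This is a contradiction.

For part 3, use $K$ in place of $U$ in the choice of $k$. Let $a$ be the seed, let $q(a)=2^{-s}$, and let $\Gamma_a=\Pi_a$ project onto the subspace determined by $a$. Fix $u$ as above. If $a$ is not exceptional, every $\theta$ in that subspace satisfies $\langle u,\theta\rangle^2\le5k\|\theta\|^2/d\le\theta^TM_a\theta$. The output is then $\varepsilon$-stationary with probability at most $1/8$, again a contradiction.

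\subsection{Proofs of Theorem~\ref{th:main} and Corollary~\ref{cor}: Optimal Traffic}\label{app:main}

Write $n^*=n^*(s)$, and recall that $n^*\le d$.

For the lower bound, suppose that $U+V<n^*$, so that $n^*\ge2$. By the minimality of $n^*$,
\[
\Lambda(s+U+V)\ge\Lambda(s+n^*-1)>n^*-1 .
\]
Part 1 of Theorem~\ref{th:low} gives $U=\Omega(n^*)$.

For the upper bound, let $b=O(\log d)$ be a positive integer such that the seed in Theorem~\ref{th:up} has at most $bn$ bits. Take
\[
n=\min\big\{2d,\ \alpha^{-4}b\,n^*+\lfloor s/b\rfloor\big\}.
\]
If $n=2d$, then $\Lambda(n)\le\Lambda(n^*+s)\le n^*$. Otherwise $bn\ge n^*+s$. Since $n\Lambda(n)$ is nondecreasing,
\[
\Lambda(n)\le b\Lambda(bn)\le b\Lambda(n^*+s)\le b\,n^*\le\alpha^4n .
\]
In both cases Theorem~\ref{th:up} applies, with $K=O(bn^*)$. It needs at most $s+\alpha^{-4}b^2n^*$ seed bits. The server draws the missing bits privately and broadcasts them. The traffic is $O(b^2n^*+Bbn^*)=O(n^*B\log d)$.

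For the corollary, apply Theorem~\ref{th:up} with $n=\min\{2d,\alpha^{-4}n^*(0)\}$. This is allowed because $\Lambda(n)\le\Lambda(n^*(0))\le n^*(0)$. Some possible output is $\varepsilon$-stationary, and every possible output is a combination of at most $n$ table entries. All outputs lie in a set of at most $(m(2T+1))^n=2^{O(n\log d)}$ models that does not depend on $F$.

Conversely, given $X$, a device that holds all of $F$ can send the index of an $\varepsilon$-stationary point in $X$. This is a protocol with $s=V=0$ and $U=\lceil\log_2(|X|+1)\rceil$, and it succeeds on the instances of Theorem~\ref{th:low}. The lower bound argument above gives $U=\Omega(n^*(0))$.

\subsection{Proof of Proposition~\ref{pr:det}: Deterministic Protocols}\label{app:det}

We use the fooling set method \cite{kn}. By Hoeffding's inequality for random sign vectors, there is a set of $2^{\Omega(d)}$ unit vectors with $|\langle u,v\rangle|\le1/2$ for $u\ne v$. For $u$ in this set, let $z_u(\theta)=25\varepsilon\langle u,\theta\rangle/\Delta$ and
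\[
F_1^u=\frac\Delta5\sin z_u,\qquad F_2^u=\frac\Delta5(\cos z_u-\sin z_u).
\]
The instance $(u,v)$ gives $F_1^u$ and $F_2^v$ to the first two devices and zero to the others. Both losses are $8\varepsilon$-Lipschitz. Their sum has oscillation at most $\Delta$ and Hessian nuclear norm at most $125(1+\sqrt2)\varepsilon^2/\Delta\le L_1$. So the instance is admissible.

On $(u,u)$ the global loss is $(\Delta/5)\cos z_u$, so the output satisfies $|\sin z_u|\le1/5$. At this point $\nabla F_1^u=\lambda_uu$ with $|\lambda_u|\ge4\varepsilon$.

Suppose that $(u,u)$ and $(v,v)$, with $u\ne v$, produce the same transcripts. Then $(u,v)$ produces them too, and all three instances have the same output. There,
\[
\|\lambda_uu-\lambda_vv\|^2\ge\lambda_u^2+\lambda_v^2-|\lambda_u\lambda_v|\ge16\varepsilon^2 .
\]
Since $\|\nabla F_1^v+\nabla F_2^v\|\le\varepsilon$, we get $\|\nabla F_1^u+\nabla F_2^v\|\ge3\varepsilon$. The protocol fails on $(u,v)$, a contradiction. Hence all the instances $(u,u)$ have different transcripts. These transcripts are determined by the at most $2U$ bits sent by the first two devices, so $U=\Omega(d)$.

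\end{document}
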